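# Finding the Important States: The Label Complexity of Classification-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Classification-based reinforcement learning trains a policy on states labeled by a planner. Errors matter most in important states, but the importance of a state is known only after it has been labeled. We determine how many labels are needed to find these states. With horizon $H$, a class of $2^d$ policies containing an optimal one, and $n$ labels, the minimax policy loss is, up to logarithmic factors, $H\min\{1,(1+\eta)d/n+\lambda(d/n)\}$. Here $\eta$ bounds the error in the planner's state values, and $\lambda(p)$ measures the value gained by chance in the luckiest fraction $p$ of transitions. In deterministic environments, exact values give loss $Hd/n$ even when every error is fatal, whereas actions and importances alone cannot beat $H^2d/n$. The upper bound comes from a randomized bisection that samples states according to their share of the policy loss. For $n\ge dH^2$, it extends to classes of VC dimension $d$ using only a cost-sensitive classifier.

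**Key Words:** reinforcement learning, imitation learning, state importance, label complexity, attention.
**Category:** I.2.6 [Artificial Intelligence]: Learning

## 1 Introduction

A controller is often built in two stages. A slow planner, which we call the *teacher*, works out the best action in a limited number of states. A fast classifier is then trained to make these decisions everywhere. Running the classifier is cheap, so the main cost is the number of states the teacher must analyze.

Suppose a classifier steers a delivery van through a thousand junctions and never reaches its destination. A single turn may be to blame. The learner would like to ask the teacher about that turn, but it does not know which one it was.

Li, Bulitko and Greiner [Li et al., 2007] measured the *importance* of a state by the gap between its optimal action values. They expressed the loss of a policy as the sum of the importances of its errors, weighted by how often it visits them, and they used importances as misclassification costs. They left open how to combine importance with visitation, how to use it to shrink the training set, and how to handle many actions or the lack of a generative model. The basic difficulty is circular: computing the importance of a state costs as much as labeling it.

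We show that state *values* break this circle. The planner computes them anyway, and the cost-sensitive reduction discards them. An importance describes one state, while the values at two points of a trajectory carry information about all the errors between them. With $n$ labels, the best possible worst-case loss is, up to logarithmic factors,

$$H\min\Big\{1,\ (1+\eta)\frac dn+\lambda\Big(\frac dn\Big)\Big\}. \tag{1}$$

The upper bound holds in every Markov decision process (MDP), with any number of actions and no generative model. The learner need not know $\eta$ or $\lambda$. The lower bound holds for every precision $\eta$ and every admissible bound on $\lambda$.

The cost of an error does not appear in (1). Earlier general bounds avoid the factor $H^2$ by assuming that errors can be recovered from. Once values are available, the remaining obstacle is rare good luck.

Section 2 sets up notation and defines $\lambda$. Section 3 describes the learning problem, gives an example, and discusses earlier work. Section 4 proves the bounds, and Section 5 lists open problems. Table 1 collects the main symbols.

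Table 1: Glossary

| Symbol | Meaning |
|---|---|
| $H$ | effective horizon $1/(1-\gamma)$ |
| $\rho^\pi(s)$ | discounted visitation of $s$ under $\pi$ |
| $G^*(s,a)$ | action gap |
| $\mathcal L(\pi)$ | policy loss (2) |
| $\psi,\ \lambda$ | excess luck and luck profile (3) |
| $W,\ \eta$ | reported state value and its precision |
| $\Phi$ | rate function (4) |
| $T,\ c$ | trajectory length and labels per audit |

## 2 Foundations

We consider an MDP with finite state and action spaces $\mathcal S$ and $\mathcal A$, rewards in $[0,1]$, start distribution $D$, and discount factor $\gamma$. We assume $H=1/(1-\gamma)\ge2$. No bound will depend on $|\mathcal S|$. A policy is a map $\pi:\mathcal S\to\mathcal A$. We fix an optimal policy $\pi^*$, with value functions $V^*$ and $Q^*$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and $\tilde O$ hides logarithmic factors.

Let $G^*(s,a)=V^*(s)-Q^*(s,a)$. The *importance* of $s$ is $G^*(s)=\max_aG^*(s,a)$. Let $\rho^\pi(s)=\sum_{t\ge0}\gamma^t\Pr\{s_t=s\mid\pi,D\}$. The policy-switching identity [Kakade and Langford, 2002, Li et al., 2007] states that

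$$\mathcal L(\pi):=\mathbf E_{s_0\sim D}\{V^*(s_0)-V^\pi(s_0)\}=\sum_s\rho^\pi(s)\,G^*(s,\pi(s)). \tag{2}$$

We write $\mathcal L_F(\pi)$ for the part of this sum over a set of states $F$.

If action $a$ in state $s$ yields reward $r$ and next state $s'$, the *luck* of the transition is

$$Z(s,a)=r+\gamma V^*(s')-Q^*(s,a).$$

It has mean zero and is at most $H$. For $\beta,p\ge0$, define

$$\psi(\beta)=\max_\pi\frac1H\sum_s\rho^\pi(s)\,\mathbf E\big(Z(s,\pi(s))-\beta\big)^+,\qquad \lambda(p)=\min_{\beta\ge0}\{\beta p+\psi(\beta)\}. \tag{3}$$

Since $\psi(H)=0$, the minimum is attained in $[0,H]$. For a single distribution of $Z$, this is the formula of [Rockafellar and Uryasev, 2000] for the contribution to $\mathbf EZ^+$ of the top fraction $p$ of outcomes. Three cases are worth noting.

- If transitions and rewards are deterministic, then $\lambda=0$. The start state may still be random.
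- If $Z\le b$ always, then $\lambda(p)\le bp$. In particular, $\lambda(p)\le Hp$ in every MDP.
- If $\mathbf EZ(s,a)^2\le\sigma^2$ for all $s,a$, then $\lambda(p)\le\sigma\sqrt p$, because $(z-\beta)^+\le z^2/(4\beta)$.

## 3 Classification-based Reinforcement Learning on a Budget

### 3.1 Labels and Simulation

The *label* of a state $s$ consists of the action $\pi^*(s)$, the gaps $G^*(s,\cdot)$, and a value $W(s)$. Here $W:\mathcal S\to[0,H]$ is an arbitrary fixed function with $|W(s)-V^*(s)|\le\eta$ for all $s$, where $0\le\eta\le H$.

When $\eta=0$, labels carry the $Q^*$-values that form the raw data in [Li et al., 2007]. When $\eta=H$, the function $W$ may be constant. Labels then carry only the cost-sensitive training examples of that paper.

The learner chooses $n\ge2$ states to label, adaptively. It may also run policies from $D$ and observe their rewards. Where stated, it has a generative model, which simulates one step from any state and action. Simulation does not use up labels, but our algorithms take only $\tilde O(nH)$ steps of it.

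Our bounds are expressed through

$$\Phi(p)=H\big((1+\eta)p+\lambda(p)\big). \tag{4}$$

As a minimum of nondecreasing affine functions, $\lambda$ is concave and nondecreasing, and $\lambda(0)=0$. The same holds for $\Phi$. Hence $\Phi(Cp)\le C\Phi(p)$ for $C\ge1$.

### 3.2 State Importance versus State Value

Return to the van, and ignore discounting. It passes 1024 junctions and earns 1 on arrival. The classifier makes one fatal turn. The importance of any other junction need not reveal whether that turn came earlier or later, so finding it can take hundreds of labels. The optimal value, however, is 1 up to the fatal turn and 0 afterwards. Bisection finds the turn with ten labels.

Now change the task. At each junction a customer appears with probability $1/1024$ and pays 1 if the van stops. The classifier drives past. The optimal value jumps up when the customer appears and falls back one step later. Values elsewhere show no trace of the error, and bisection is useless.

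The two errors have the same importance and the same frequency. They differ in that the second is masked by good luck. The function $\lambda$ measures how much loss can be masked in this way.

### 3.3 Related Work

For episodic problems and a finite class $\Pi\ni\pi^*$, cloning the teacher's trajectories gives loss $O(H^2\log|\Pi|/n)$ from $n$ labeled states [Foster et al., 2024]. The closest bound to ours is that of [Li and Zhang, 2025], who analyze a version of DAgger [Ross et al., 2011] that labels one state per round. They obtain $O(\mu H\log|\Pi|/n)$, where $\mu$ bounds all action gaps. This is again quadratic when errors can be fatal.

AggreVaTe [Ross and Bagnell, 2014] queries the teacher's values, but does so at uniformly random times and uses them as costs. [Viano et al., 2026] assume that the teacher's values can be represented, but query only actions. Action queries can be saved when the policy class admits active learning [Judah et al., 2014] or the value function is linear [Amortila et al., 2022]. [Rajaraman et al., 2026] use an outcome verifier and boosting to reduce the number of demonstrations to $\tilde O(d)$, but each demonstration labels a whole trajectory.

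Locating an error by bisection is an old idea. It appears in automata learning [Rivest and Schapire, 1993], and [Luo et al., 2024] use it to find the first wrong step of a mathematical solution. The variance of $Z$ has been used as a measure of the hardness of an MDP [Maillard et al., 2014]. To our knowledge, the sampling theorem for stochastic environments (Theorem 1), the characterization (1), and the resulting separation between value labels and importance labels are new.

## 4 Finding the Important States

We first prove the sampling theorem. We then combine it with batch and online classifiers, and finally prove the lower bound.

### 4.1 The Bisection Theorem

Given a trajectory $s_0,a_0,r_1,\dots,s_T$ and a *tilt* $\kappa\ge0$, define

$$Y_t=\sum_{i<t}\gamma^ir_{i+1}+\gamma^t\big(W(s_t)+\kappa H\big).$$

One label reveals $Y_t$. Errors push this sequence down and good luck pushes it up. The tilt adds a steady downward drift that cancels moderate luck and errors in $W$. Algorithm 1 picks a random level and finds a step at which the sequence falls through it.

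**Algorithm 1** Bisect, with tilt $\kappa$.

1. Draw $y$ uniformly from $[0,(1+\kappa)H]$. Label $s_0$ and $s_T$.
2. Unless $Y_0>y\ge Y_T$, return nothing.
3. Set $i=0$ and $j=T$. While $j>i+1$, label $s_t$ for $t=\lfloor(i+j)/2\rfloor$; set $i=t$ if $Y_t>y$, and $j=t$ otherwise.
4. Return $s_i$, whose label is known.

The algorithm uses at most $2+\lceil\log_2T\rceil$ labels.

**Theorem 1.** *Let $\beta\ge0$ and $\kappa\ge\beta+2\eta$. Run Bisect on a random trajectory of a policy $\pi$, and let $P(F)$ be the probability that it returns a state in $F$. For every $F\subseteq\mathcal S$,*

$$(1+\kappa)H\,P(F)\ \ge\ \mathcal L_F(\pi)-H\psi(\beta)-\gamma^TH, \tag{5}$$

$$(1+\kappa)H\,P(F)\ \le\ \mathcal L_F(\pi)+H\psi(\beta)+(\kappa+2\eta)\sum_{s\in F}\rho^\pi(s). \tag{6}$$

*Proof.* Let $\Delta_t=Y_t-Y_{t+1}$, let $G_t=G^*(s_t,a_t)$, and let $Z_t$ be the luck at step $t$. Since $(1-\gamma)H=1$,

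$$\Delta_t=\gamma^t\big(W(s_t)-r_{t+1}-\gamma W(s_{t+1})+\kappa\big)=\gamma^t(G_t-Z_t+\kappa_t), \tag{7}$$

where $|\kappa_t-\kappa|\le2\eta$. We have $G_t\ge0$ and $\kappa_t\ge\beta$, so $\Delta_t^-\le\gamma^t(Z_t-\beta)^+$. Therefore

$$\mathbf E\sum_{t<T}\Delta_t^-\le H\psi(\beta). \tag{8}$$

Fix the trajectory. Let $q_t$ be the Lebesgue measure of the levels $y$ for which Bisect ends with $i=t$. The search maintains $Y_i>y\ge Y_j$, so $q_t\le\Delta_t^+$. Also, $Y_T\ge0$ and $Y_0\le(1+\kappa)H$, so

$$\sum_tq_t=(Y_0-Y_T)^+\ge\sum_t\Delta_t.$$

For $I=\{t<T:s_t\in F\}$, these two facts give

$$\sum_{t\in I}q_t\ \ge\ \sum_t\Delta_t-\sum_{t\notin I}\Delta_t^+\ =\ \sum_{t\in I}\Delta_t-\sum_{t\notin I}\Delta_t^-,$$

$$\sum_{t\in I}q_t\ \le\ \sum_{t\in I}\Delta_t+\sum_{t\in I}\Delta_t^-.$$

Now $(1+\kappa)H\,P(F)=\mathbf E\sum_{t\in I}q_t$. By (8), this differs from $\mathbf E\sum_{t\in I}\Delta_t$ by at most $H\psi(\beta)$.

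Given $s_t$, the luck $Z_t$ has mean zero. Hence

$$\mathbf E\sum_{t\in I}\Delta_t=\mathbf E\sum_{t\in I}\gamma^tG_t+\mathbf E\sum_{t\in I}\gamma^t\kappa_t.$$

The last term lies between $0$ and $(\kappa+2\eta)\sum_{s\in F}\rho^\pi(s)$. The first lies between $\mathcal L_F(\pi)-\gamma^TH$ and $\mathcal L_F(\pi)$, because (2), applied from $s_T$, gives $\mathbf E\sum_{t\ge T}\gamma^tG_t\le\gamma^TH$. □

In a deterministic MDP with exact values, we may take $\kappa=\beta=0$. Up to truncation at time $T$, Bisect then returns $s$ with probability exactly $\rho^\pi(s)G^*(s,\pi(s))/H$. It samples from the product of visitation and importance without estimating either.

To avoid choosing a tilt, define an *audit* of a trajectory to be one run of Bisect for each $\kappa\in\{1,2,4,\dots,2^{\lceil\log_23H\rceil}\}$. It uses at most

$$c=2+\big(1+\lceil\log_23H\rceil\big)\lceil\log_2T\rceil$$

labels. The audit *flags* the trajectory if some run returns a state where the action taken differs from the teacher's. Let $f(\pi)$ be the probability that a trajectory of $\pi$ is flagged.

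**Corollary 2.** *Every policy satisfies $\mathcal L(\pi)\le4\Phi(f(\pi))+\gamma^TH$.*

*Proof.* Write $f=f(\pi)$, and let $\beta\in[0,H]$ attain the minimum defining $\lambda(f)$. The audit includes a tilt with $\beta+2\eta\le\kappa\le1+2\beta+4\eta$. Apply (5) to $F=\{s:\pi(s)\ne\pi^*(s)\}$, for which $\mathcal L_F(\pi)=\mathcal L(\pi)$ and $P(F)\le f$. This gives

$$\mathcal L(\pi)-\gamma^TH\le H\big((2+4\eta)f+2\beta f+\psi(\beta)\big)\le4\Phi(f).\qquad\square$$

From now on, unless stated otherwise, $T=\lceil H\ln n\rceil$. Thus $\gamma^T\le1/n$.

### 4.2 Focused Learning with a Batch Classifier

As in [Li et al., 2007], we assume a generative model and a subroutine CS-Learn. Given weighted examples, it returns a classifier in $\Pi$ of least weighted error. We also assume $\pi^*\in\Pi$. Let $d\ge1$ be the Natarajan dimension of $\Pi$, which for two actions is the VC dimension.

We use two standard facts.

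- **Growth bound** [Shalev-Shwartz and Ben-David, 2014, Lemma 29.4]. The class $\Pi$ labels any $x$ states in at most $(x|\mathcal A|^2)^d$ ways.
- **Net bound** [Blumer et al., 1989]. Suppose a family of events picks out at most $\Gamma$ subsets of any $2m$ points, and let $w\ge8$. With probability at least $1-2\Gamma2^{-w/2}$, every event in the family that contains none of $m$ independent draws has probability at most $w/m$.

A *scenario* is a trajectory tree of depth $T$ [Kearns et al., 2000], together with the random levels for one audit. Its root is drawn from $D$, and each node has one independently sampled reward and child per action. Nodes are generated only when needed. Each policy follows one path in a scenario, and this path is distributed as a trajectory of that policy. Computing the teacher's path takes $T$ labels.

Set

$$K=\lceil7\ln(nT)\rceil,\qquad \Gamma=(4nT|\mathcal A|^2)^{dK},\qquad w=\lceil2\log_2(2n\Gamma)\rceil=\tilde O(d),$$

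$$m_0=\Big\lfloor\frac n{3T}\Big\rfloor,\qquad m=\min\Big\{\Big\lfloor\frac n{3c}\Big\rfloor,\Big\lfloor\frac{m_0^2}{48w}\Big\rfloor\Big\}.$$

Algorithm 2 trains a rough policy and uses its unflagged paths as free training data. It fits the data by boosting [Freund and Schapire, 1997]. If boosting gets stuck, its weights point to a path that needs correction.

**Algorithm 2** Focused learning with CS-Learn.

1. Compute the teacher's paths in $m_0$ scenarios. Use CS-Learn to find $\pi_0\in\Pi$ that follows all of them.
2. Draw $m$ new scenarios, and let $P_i$ be the path of $\pi_0$ in scenario $i$. Audit each $P_i$. If it is flagged, *repair* it, that is, replace it by the teacher's path in the same scenario.
3. Give weight 1 to each of the $mT$ state-action pairs on $P_1,\dots,P_m$. For $j=1,\dots,K$:
   - Let $h_j$ be the output of CS-Learn on the weighted pairs.
   - If $h_j$ misclassifies more than a quarter of the weight, draw a pair with probability proportional to its weight, repair its path, and restart step 3.
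   - Otherwise, triple the weight of every pair that $h_j$ misclassifies.
4. Return the plurality vote $\hat\pi$ of $h_1,\dots,h_K$.

If the number of repairs reaches $m_0$, the algorithm gives up and returns $\pi_0$.

**Theorem 3.** *Let*

$$p=\frac{6cw}n+\Big(\frac{600\,wT}n\Big)^2=\tilde O\Big(\frac dn+\frac{d^2H^2}{n^2}\Big).$$

*If $p<1$, Algorithm 2 uses at most $n$ labels, $nT$ simulation steps and $O(nK)$ calls to CS-Learn, and*

$$\mathbf E\,\mathcal L(\hat\pi)\le5\Phi(p).$$

If $p\ge1$, every policy satisfies this bound. For $n\ge dH^2$, the bound is $\tilde O(\Phi(d/n))$.

*Proof.* Step 1, the audits and the repairs each use at most $n/3$ labels. The algorithm simulates at most $2m_0+m\le n$ paths and starts step 3 at most $m_0+1$ times. From $p<1$ we get $m_0\ge n/(6T)\ge100w$ and $m\ge\min\{n/(6c),\,m_0^2/(96w)\}$. Hence $w/m\le p$.

*The algorithm rarely gives up.* For $h\in\Pi$, consider the event that $h$ leaves the teacher's path in a scenario. It is determined by the values of $h$ on the $T$ states of that path. By the growth and net bounds, with probability at least $1-1/n$, the policy $\pi_0$ leaves the teacher's path with probability at most $w/m_0$. Condition on such a $\pi_0$.

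Call $P_i$ *wrong* if it is not the teacher's path. The number $X$ of initially wrong paths is binomial, with mean at most $mw/m_0\le m_0/48$. By the Chernoff bound, $\Pr\{X\ge m_0/8\}\le2^{-m_0/8}\le1/n$.

A flagged path is always wrong. When step 3 makes a repair, the best classifier in $\Pi$ misclassifies more than a quarter of the weight, and therefore so does $\pi^*$. Thus, given the scenarios and the past, each repair removes a wrong path with probability at least $1/4$. By the Azuma–Hoeffding inequality, the probability of making $m_0$ repairs that remove fewer than $m_0/8$ wrong paths is at most $e^{-m_0/32}\le1/n$. No wrong path is ever created, so the algorithm gives up with probability at most $3/n$.

*The vote follows every $P_i$.* Suppose step 3 completes. Each round multiplies the total weight by at most $3/2$. A pair misclassified in at least $K/2$ rounds would have weight at least $3^{K/2}$. By the choice of $K$, this exceeds $mT(3/2)^K$, which is impossible. So a strict majority of the $h_j$ agrees with every pair.

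*The vote is rarely flagged.* Fix $\pi_0$. For a plurality vote $\pi$ of $K$ members of $\Pi$, with ties broken in a fixed order, let $E_\pi$ be the set of scenarios in which $\pi$ follows neither the teacher's path nor an unflagged path of $\pi_0$. Outside $E_\pi$ the path of $\pi$ is not flagged, so $f(\pi)\le\Pr(E_\pi)$.

Whether a given scenario belongs to $E_\pi$ is determined by the values of $\pi$ on at most $2T$ states, and these states do not depend on $\pi$. The events $E_\pi$ therefore pick out at most $(4mT|\mathcal A|^2)^{dK}\le\Gamma$ subsets of any $2m$ scenarios. If step 3 completes, none of the $m$ scenarios drawn lies in $E_{\hat\pi}$. By the net bound, outside a further event of probability $1/n$, we then have $f(\hat\pi)\le w/m\le p$.

Corollary 2 now gives $\mathbf E\mathcal L(\hat\pi)\le4\Phi(p)+5H/n$. Finally, $\Phi(p)\ge Hp\ge5H/n$. □

### 4.3 Focused Learning with an Online Classifier

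An online classifier removes both the second-order term and the generative model. We say it has *mistake bound* $d\ge1$ if it errs at most $d$ times on any sequence of states labeled by $\pi^*$. If $\pi^*\in\Pi$, the plurality vote of the policies consistent with past examples has mistake bound $\log_2|\Pi|$ [Littlestone, 1988]. Any other such learner, for example the perceptron under a margin condition, will also do.

**Algorithm 3** Focused learning with an online classifier.

1. For $i=1,\dots,R=\lfloor n/c\rfloor$, run the current classifier $\pi_i$ for $T$ steps and audit the trajectory. If it is flagged, give the learner one of the misclassified states found, with the teacher's action.
2. Return $\hat\pi=\pi_i$ for a uniformly random $i$.

**Theorem 4.** *If the learner has mistake bound $d$ and $n\ge c$, then Algorithm 3 uses at most $n$ labels and $nT$ simulation steps, and*

$$\mathbf E\,\mathcal L(\hat\pi)\le5\Phi(d/R)\le10c\,\Phi(d/n).$$

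*Proof.* At most $d$ rounds are flagged. Given the past, round $i$ is flagged with probability $f(\pi_i)$, so $\mathbf Ef(\hat\pi)\le d/R$. Corollary 2 and the concavity of $\Phi$ give

$$\mathbf E\mathcal L(\hat\pi)\le4\Phi(d/R)+H/n\le5\Phi(d/R).$$

The second inequality of the theorem follows from $R\ge n/(2c)$. □

When the start state is not random either, the saving is exponential.

**Corollary 5.** *In a deterministic MDP with one start state and $\eta=0$, a learner with mistake bound $d$ can reach loss at most $\epsilon<H$ with $(d+1)(2+\lceil\log_2T\rceil)$ labels, where $T=\lceil H\ln(H/\epsilon)\rceil$.*

*Proof.* Run the current classifier and take $\kappa=0$, so that (7) reads $\Delta_t=\gamma^tG_t$. If $Y_0=Y_T$, the loss is at most $\gamma^TH\le\epsilon$, and we stop. Otherwise, Bisect with the level $y=Y_T$ finds a step with $G_t>0$. We give this mistake to the learner and repeat. The second case occurs at most $d$ times. □

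The method also tolerates a class that cannot represent $\pi^*$. For finite $\Pi$, use Weighted Majority [Littlestone and Warmuth, 1994]. It starts with unit weights, predicts by weighted plurality, and halves the weight of each policy that misclassifies an example it receives.

**Theorem 6.** *Let $n\ge c$ and $\beta\ge0$. Run Algorithm 3 with Weighted Majority, using only the tilt $\kappa=\beta+2\eta$ in each audit. For every $h\in\Pi$,*

$$\mathbf E\mathcal L(\hat\pi)\le2.41\,\mathbf E\!\!\sum_{s:\,h(s)\ne\pi^*(s)}\!\!\rho^{\hat\pi}(s)\big(G^*(s)+\beta+4\eta\big)+2.41\,\frac{(1+\kappa)H\log_2|\Pi|}R+3.41\,H\psi(\beta)+\frac Hn.$$

*Proof.* Suppose the learner receives $M$ examples, of which $h$ misclassifies $M_h$. Each example is a mistake of the vote, so it removes at least a quarter of the total weight. Hence $2^{-M_h}\le|\Pi|(3/4)^M$, which gives $M\le2.41(M_h+\log_2|\Pi|)$.

Averaging (5) over the rounds, with $F$ the error set of $\pi_i$, gives

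$$\mathbf E\mathcal L(\hat\pi)\le(1+\kappa)H\,\mathbf EM/R+H\psi(\beta)+H/n.$$

Averaging (6), with $F$ the error set of $h$, gives

$$(1+\kappa)H\,\mathbf EM_h/R\le\mathbf E\sum_{s\in F}\rho^{\hat\pi}(s)\big(G^*(s)+\beta+4\eta\big)+H\psi(\beta).$$

Combining the three inequalities proves the claim. □

In a deterministic MDP with $\beta=\eta=0$, the first term is a constant times the importance-weighted error of $h$ on the states the learner visits. The remaining terms total $\tilde O(H\log|\Pi|/n)$.

### 4.4 A Matching Lower Bound

A learner with unlimited simulation needs no teacher, so a lower bound must limit the number $N$ of simulation steps. Ours depends on $N$ only through its logarithm.

**Theorem 7.** *Let $\eta\in[0,H]$. Let $\Lambda$ be concave and nondecreasing on $[0,1]$, with $0\le\Lambda(q)\le Hq$. Let $n,N\ge1$ and $k=\lceil\log_2(64(n+N))\rceil$, and suppose that $2k\le H$ and $2k\le d\le n$. There is a class $\Pi$ of at most $2^d$ two-action policies, and a family of MDPs with teachers, such that:*

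*(i) in every member, $\pi^*\in\Pi$, the labels have precision $\eta$, and $\lambda\le\Lambda$ on $[0,1]$;*

*(ii) every learner that uses at most $n$ labels and $N$ calls to a generative model satisfies, on some member,*

$$\mathbf E\,\mathcal L(\hat\pi)\ge\frac H{16}\min\Big\{1,\ \frac{(1+\eta)d/n+\Lambda(d/n)}{1820\,k^2}\Big\}.$$

*The learner may know the family, may be randomized, and may return a policy outside $\Pi$. If $\Lambda=0$, the MDPs are deterministic.*

*Proof.* Set

$$m=\Big\lfloor\frac d{2k}\Big\rfloor,\qquad J=\Big\lceil\frac{64n}m\Big\rceil,\qquad\ell=\max\big\{1,\lfloor\eta/2\rfloor,\lfloor J\Lambda(1/J)\rfloor\big\}.$$

Then $\ell\le H$, $J\le2^k$, and $J\le65n/m\le260kn/d$.

*Construction.* There are $m$ disconnected groups of $J$ *doors*. A door consists of a binary tree, in which $k$ successive actions spell a key in $\{0,1\}^k$, and a *prize chain* of $\ell$ states. Under either action, a prize state pays 1 and moves on. All other rewards are zero. The start state is the root of a uniformly random door.

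Group $i$ has a secret $(j_i,x_i)$, consisting of a *real* door and a key. Spelling $x_i$ at door $j_i$ leads into that door's prize chain. Every other completed key, and the end of every prize chain, leads to the root of the *next door* in the group. The next door is given by the first of these rules that applies.

- **Stay**, if $\ell=1$: the same door.
- **Cycle**, if $\ell=\lfloor\eta/2\rfloor$: the following door in a fixed cyclic order.
- **Shuffle**, otherwise: a uniformly random door of the group.

The policy $\pi^*$ follows the secret keys at the real doors and plays 0 everywhere else. It is optimal, since actions affect only whether a chain is entered, and a chain pays the largest possible reward at each step. Let $\Pi$ consist of these policies, one for each choice of secrets. Then $\log_2|\Pi|\le m(k+\log_2J)\le d$.

*The optimal value.* Let $g=\gamma^k\ge1-k/H\ge1/2$. Let $b=H(1-\gamma^\ell)$ be the discounted prize, so that $\ell/2\le b\le\ell$. Let $u$ be the mean of $V^*$ over the roots in a group. By symmetry, $u$ does not depend on the secrets. We claim that

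$$u\ge\frac{H\ell}{4(Jk+\ell)}. \tag{9}$$

We use $1-\gamma^x\le x/H$ for $x\ge1$. Under Stay,

$$u=\frac g{J(1-\gamma^{k+1})}\ge\frac H{4Jk}.$$

Under Shuffle, $u=g\big((b+\gamma^\ell u)/J+(1-1/J)u\big)$, so

$$u=\frac{gb}{J(1-g)+g(1-\gamma^\ell)}\ge\frac{gbH}{Jk+\ell}.$$

Under Cycle, the first state of the real door's chain has value $v=b/(1-\gamma^{Jk+\ell})$. Concavity of $x\mapsto1-\gamma^x$ gives $1-\gamma^{Jk+\ell}\le(1+\frac\ell{Jk})(1-g^J)$. Hence

$$u=\frac vJ\sum_{j=1}^Jg^j=\frac{gv(1-g^J)}{J(1-g)}\ge\frac{gbH}{Jk+\ell}.$$

This proves (9) in all three cases.

*Luck and precision.* Under Stay and Shuffle, the teacher reports $W=V^*$. Under Stay and Cycle, the MDP is deterministic, so $\lambda=0$.

Under Shuffle, the real root has value at most $u+\ell$, and the other roots have value $gu\le u$. The luck of any transition is therefore at most $\ell$, and it is positive with probability at most $1/J$. Taking $\beta=\ell$ and $\beta=0$ in (3) gives

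$$\lambda(q)\le\ell\min\{q,1/J\}\le\Lambda(1/J)\min\{Jq,1\}\le\Lambda(q).$$

The last step uses concavity and monotonicity.

Under Cycle, the first state of the real chain can be reached from any state of the group within $2(Jk+\ell)$ steps. At most $b$ can be earned before reaching it. Thus

$$v-2b\le\gamma^{2(Jk+\ell)}v\le V^*(s)\le v+b\quad\text{for all }s.$$

Since $2b\le\eta$, the teacher may report the constant $W=v$. This proves (i).

*The secrets are hard to find.* At a state of a door that is not real, the teacher's action is 0, both gaps are zero, and $W$ does not depend on the secrets. Call this label the *blank* answer for that state. Likewise, a call to the generative model has a fixed blank distribution, unless it completes the secret key at a real door.

Draw the secrets independently and uniformly. Say that group $i$ is *solved* if $\hat\pi$ spells $x_i$ at door $j_i$, and let $n_i$ be the number of labels requested in group $i$. We may assume that the learner respects its budgets whatever answers it receives.

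Fix the other secrets and all randomness of the learner and the simulator. Compare the true run with the run in which every query in group $i$ gets a blank answer. This blank run is independent of $(j_i,x_i)$. If the true run solves group $i$ with $n_i\le J/8$, then either the two runs have a first difference or they coincide. So the blank run does one of the following:

- it requests one of its first $\lfloor J/8\rfloor$ labels in group $i$ at door $j_i$;
- it completes key $x_i$ at door $j_i$ in a simulation call;
- it returns a policy that spells $x_i$ at door $j_i$.

These events have total probability at most $1/8+(N+1)2^{-k}\le1/4$. Moreover, in any run, at most $8n/J\le m/8$ groups have $n_i>J/8$. The expected fraction of solved groups is therefore less than $1/2$.

An unsolved group yields no reward. Averaged over the secrets, the expected loss is thus at least $u/2$. By (9), this is at least $\frac H{16}\min\{1,\ell/(Jk)\}$.

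Finally, $\ell\ge\max\{1,\eta/4,J\Lambda(1/J)/2\}\ge\big(1+\eta+J\Lambda(1/J)\big)/7$. Using $1/J\ge d/(260kn)$ and the concavity and monotonicity of $\Lambda$, we obtain

$$\frac\ell J\ge\frac{(1+\eta)d/n+\Lambda(d/n)}{1820\,k}.$$

This proves (ii). □

In the parameter range of Theorem 7, Theorems 4 and 7 establish (1) for every simulation budget $N\ge nT$ that is polynomial in $n$ and $H$.

Taking $\Lambda=0$ and $\eta=H$ selects the Cycle rule, where $W$ is constant. So no way of selecting or weighting examples labeled only with actions and gaps can beat $\min\{H,H^2d/n\}$ by more than logarithmic factors, even in deterministic MDPs. With exact values, Theorem 4 gives $\tilde O(Hd/n)$ on all of them.

## 5 Future Work and Conclusions

Three questions remain open. First, we do not know the best second-order term in Theorem 3, although some such term is needed. Take a single door with $k=\lfloor H/2\rfloor$ and a prize chain of length $\lfloor H\rfloor$. Let the teacher play 1 at tree node $z$ exactly when the binary fraction $0.z1$ is at most $0.x$, where $x$ is the key. These policies have VC dimension one. Each label has at most four possible answers, so a learner finds a random key with probability at most $4^n(N+1)2^{-k}$. Unless $N$ is exponential in $H$, it needs $\Omega(H)$ labels.

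Second, we treat value errors as adversarial and charge the same price for every label. This suits a planner or a stored value function. If values come from rollouts, precision can be bought by repetition, and the best trade-off may differ. Third, we have no matching lower bound for the approximation term in Theorem 6.

We have determined, up to logarithmic factors, how well a policy can be learned from a given number of labeled states. Importance measures what an error costs, and state values reveal where it occurred. A learner that uses the values saves a factor of the horizon, except to the extent that they are imprecise or good luck hides its errors.

## References

[Amortila et al., 2022] Amortila, P., Jiang, N., Madeka, D., and Foster, D. P. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. In *NeurIPS*.

[Blumer et al., 1989] Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965.

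[Foster et al., 2024] Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. In *NeurIPS*.

[Freund and Schapire, 1997] Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139.

[Judah et al., 2014] Judah, K., Fern, A. P., Dietterich, T. G., and Tadepalli, P. Active imitation learning: Formal and practical reductions to I.I.D. learning. *Journal of Machine Learning Research*, 15:4105–4143.

[Kakade and Langford, 2002] Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In *ICML*.

[Kearns et al., 2000] Kearns, M., Mansour, Y., and Ng, A. Y. Approximate planning in large POMDPs via reusable trajectories. In *NIPS 12*.

[Li et al., 2007] Li, L., Bulitko, V., and Greiner, R. Focus of attention in reinforcement learning. *Journal of Universal Computer Science*, 13(9):1246–1269.

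[Li and Zhang, 2025] Li, Y. and Zhang, C. Interactive and hybrid imitation learning: Provably beating behavior cloning. In *NeurIPS*. arXiv:2412.07057.

[Littlestone, 1988] Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

[Littlestone and Warmuth, 1994] Littlestone, N. and Warmuth, M. K. The weighted majority algorithm. *Information and Computation*, 108(2):212–261.

[Luo et al., 2024] Luo, L., et al. Improve mathematical reasoning in language models by automated process supervision. arXiv:2406.06592.

[Maillard et al., 2014] Maillard, O.-A., Mann, T. A., and Mannor, S. "How hard is my MDP?" The distribution-norm to the rescue. In *NIPS 27*.

[Rajaraman et al., 2026] Rajaraman, N., Huang, A., Dudík, M., Schapire, R., Foster, D. J., and Krishnamurthy, A. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325.

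[Rivest and Schapire, 1993] Rivest, R. L. and Schapire, R. E. Inference of finite automata using homing sequences. *Information and Computation*, 103(2):299–347.

[Rockafellar and Uryasev, 2000] Rockafellar, R. T. and Uryasev, S. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41.

[Ross and Bagnell, 2014] Ross, S. and Bagnell, J. A. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.

[Ross et al., 2011] Ross, S., Gordon, G., and Bagnell, J. A. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*.

[Shalev-Shwartz and Ben-David, 2014] Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

[Viano et al., 2026] Viano, L., Moulin, A., Huang, A., Cevher, V., Amortila, P., and Foster, D. J. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.
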